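\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newtheorem*{restatedlemma}{Lemma}
\newtheorem*{restatedtheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dreal}{\mathcal{D}_{real}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Approximate Pure Equilibrium\\ in Generative Adversarial Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Arora, Ge, Liang, Ma and Zhang that the GAN game has an approximate pure equilibrium in which a generator of moderate size wins. The proof consists of a tangent line, one application of Markov's inequality, and a one-line formula for the generator. It uses no minimax theorem, no mixture of generators and no limiting argument.

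The conclusion is also stronger. Against discriminators with $p$ parameters on $\R^d$, one hidden layer and $\tilde O(dp/\eps^2)$ parameters suffice for every concave measuring function, including the logarithm.
\end{abstract}

\section{Introduction}

A generative adversarial net (GAN) \citep{goodfellow} is trained through a game between two networks. The \emph{generator} turns Gaussian noise into points of $\R^d$, and the \emph{discriminator} tries to tell these points from samples of a target distribution $\Dreal$. Does this game have an equilibrium in which each player uses a single network, and how large must the generator be?

The main theorem of \citet[Theorem 4.3]{arora} answers the approximate version of this question. If the discriminator has $p$ parameters, then some generator with $\tilde O(p^2/\eps^2)$ parameters holds it to within $\eps$ of the payoff for guessing. Their proof starts from the minimax theorem for infinite mixtures of generators and finds the value of the game by a Wasserstein approximation and a limit. It then samples a finite mixture, in the manner of \citet{althofer} and \citet{lipton}. Finally it builds a network that runs all the sampled generators and uses a selector to switch off all but one. The expositions of \citet{barnett} and \citet{zhao} also go through mixtures. \citet{zhang} use the Shapley--Folkman lemma to obtain smaller mixtures under different hypotheses.

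A separate line of work approximates a target by making a network reproduce finitely many points \citep{lu,yang,huang}. The closest construction to ours is that of \citet{yang}, who send one-dimensional noise along a piecewise linear path that pauses at each point. \citet{huang} combine this path with empirical process bounds to obtain convergence rates for GANs with a linear objective. It is also known that a small sample fools all small discriminators: this is Corollary 3.2 of \citet{arora}, where it serves as a warning about diversity.

\subsection{Our Contributions}

We prove the equilibrium theorem directly from a sample. A tangent line reduces every concave objective to the linear one. A sum of products with known expectation supplies a sample that fools every discriminator (Section~\ref{sec:gen}). A telescoping sum of ramps outputs that sample (Section~\ref{sec:eq}). The complete argument is inequality~\eqref{eq:linear} together with the proofs of Lemma~\ref{lem:sample} and Theorem~\ref{thm:pure}. It takes about a page and invokes no result from the papers above.

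Of the original proof, we keep the discretization of the parameters, the use of sampling, and the ramps at Gaussian quantiles. The minimax theorem, the computation of the value, the mixture and the switching of subnetworks are removed. One could also assemble a proof from Corollary 3.2 of \citet{arora} and the generator bound in \citet{huang}. That route needs a representation lemma for deep networks, a Wasserstein coupling, and discriminators that are Lipschitz in their input. Ours needs none of these.

The individual tools are not new. The path is that of \citet{yang}, written with one hidden layer, and they too discard its ramps by boundedness when treating kernel distances. The sum of products is the usual potential behind Chernoff bounds and multiplicative weights; see \citet{young}, and \citet{cesa} for the inequality we apply to it. Our contribution is the short route from these tools to the full theorem.

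This route also proves more. The size of the generator drops from $\tilde O(p^2/\eps^2)$ to $\tilde O(dp/\eps^2)$, its depth drops to two, and the measuring function need not be bounded or Lipschitz. The original statement follows as Corollary~\ref{cor:original}. The generalization and mixed equilibrium theorems of \citet{arora} each take a few more lines.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notations.} We write $t_+=\max\{t,0\}$ for the ReLU function and $\E_\mu f$ for the mean of $f$ under $\mu$. All functions are measurable. The parameters of a network are its weights and biases. Its layers are the hidden layers and the output layer.

\medskip
\noindent{\bf Generators and discriminators.} A generator is a map $G:\R^\ell\to\R^d$ applied to a standard Gaussian vector $h=(h_1,\dots,h_\ell)$. The discriminators are functions $D_v:\R^d\to[0,1]$, where $v$ ranges over a subset $\V$ of the unit ball of $\R^p$. They satisfy
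\[
|D_v(x)-D_w(x)|\le L\|v-w\|\qquad\text{for all } x\in\R^d \text{ and } v,w\in\V .
\]
The target $\Dreal$ is any distribution on $\R^d$.

\medskip
\noindent{\bf Objective functions.} A \emph{measuring function} is a concave function $\phi$ on $[0,1]$, finite except possibly for the value $-\infty$ at the endpoints. The discriminator's payoff is
\[
F(G,D)=\E_{x\sim\Dreal}\phi(D(x))+\E_h\phi\bigl(1-D(G(h))\bigr).
\]
The original GAN uses $\phi(t)=\log t$, and the Wasserstein GAN \citep{arjovsky} uses $\phi(t)=t$.

\begin{definition}
A pair $(G,D)$ is an \emph{$\eps$-approximate pure equilibrium with value $V$} if $F(G,D_v)\le V+\eps$ for every $v\in\V$, and $F(G',D)\ge V-\eps$ for every generator $G'$.
\end{definition}

As in the definition and proof of \citet{arora}, the discriminator's deviations range over the given $p$-parameter class, and it may play the constant $1/2$. For a mixture of generators, the same definition applies with the payoff averaged over the mixture.

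\medskip
\noindent{\bf The bounded setting.} To recover the statements of \citet{arora}, we sometimes assume that $\phi$ is $L_\phi$-Lipschitz with values in $[-\Delta,\Delta]$. All payoffs then lie in $[-2\Delta,2\Delta]$, so we take $0<\eps\le4\Delta$. As usual in such bounds, the Lipschitz constants of networks and the logarithmic factors are taken to be at least $1$.

\section{Generalization from a sum of products}\label{sec:gen}

We need one fact about sampling: a single sample estimates the means of all functions in a Lipschitz family.

\begin{lemma}\label{lem:sample}
Let $f_v:\R^d\to[0,1]$, $v\in\V$, be $K$-Lipschitz in $v$, with $K>0$. Let $0<\eta\le1/2$, $0<\delta<1$ and $N=(1+2K\sqrt p/\eta)^p$. Draw $m\ge\eta^{-2}\log(2N/\delta)$ independent points $x_i$ from a distribution $\mu$. With probability at least $1-\delta$,
\[
\Bigl|\frac1m\sum_{i=1}^m f_v(x_i)-\E_\mu f_v\Bigr|\le4\eta\qquad\text{for all }v\in\V .
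\]
\end{lemma}

The idea is to let each function on a parameter grid bet on whether its next value will be above or below its mean. The bets are fair, so the expected total wealth stays fixed. A biased sample would make one bettor exponentially rich. The proof is in Appendix~\ref{app:gen}.

Although we do not need it for the equilibrium, the lemma gives the generalization bound for the neural net distance
\[
d_\phi(\mu,\nu)=\sup_{v\in\V}\Bigl(\E_\mu\phi(D_v)+\E_\nu\phi(1-D_v)\Bigr)-2\phi(1/2).
\]

\begin{corollary}[Theorem 3.1 of Arora et al.]\label{cor:gen}
In the bounded setting, let $\hat\mu,\hat\nu$ be the empirical distributions of at least $cp\Delta^2\log(LL_\phi p/\eps)/\eps^2$ independent samples from $\mu$ and from $\nu$, where $c$ is a sufficiently large absolute constant. Then $|d_\phi(\hat\mu,\hat\nu)-d_\phi(\mu,\nu)|\le\eps$ with probability at least $1-e^{-p}$.
\end{corollary}

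\section{Existence of equilibrium}\label{sec:eq}

We first remove the measuring function. By concavity there is a slope $s\in\R$ such that
\begin{equation}\label{eq:tangent}
\phi(t)\le\phi(1/2)+s(t-1/2)\qquad\text{for all }t\in[0,1].
\end{equation}
For example, $s=2$ for the original GAN and $s=1$ for the Wasserstein GAN. Applying \eqref{eq:tangent} to both terms of the payoff gives
\begin{equation}\label{eq:linear}
F(G,D)\le2\phi(1/2)+s\Bigl(\E_{\Dreal}D-\E_hD(G(h))\Bigr).
\end{equation}
The constant discriminator $1/2$ earns exactly $2\phi(1/2)$ against every generator. So it forms an approximate equilibrium with any generator that nearly matches the mean of each $D_v$. If $\eps\ge|s|$, every generator does well enough.

\subsection{Pure Equilibrium with One Hidden Layer}

\begin{theorem}\label{thm:pure}
Let $\phi$ be any measuring function, let $s$ satisfy \eqref{eq:tangent}, and let $0<\eps<|s|$. There is a ReLU network $G$ with one hidden layer and
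\[
O\!\left(\frac{s^2\,dp\,\log(2+|s|Lp/\eps)}{\eps^2}\right)
\]
parameters such that $(G,1/2)$ is an $\eps$-approximate pure equilibrium with value $2\phi(1/2)$.
\end{theorem}

The generator stores the sample from Lemma~\ref{lem:sample} in its output weights. We cut the real line into intervals of equal Gaussian measure, one for each sample point, and output the point whose interval contains $h_1$. Replacing the jumps of this step function by steep ramps makes it a ReLU network. Appendix~\ref{app:eq} gives the formula and the proof.

\subsection{Recovering the Original Statements}

\citet{arora} start from a class of generators $G_u$, with $u$ in the unit ball of $\R^p$. They assume that generators and discriminators are $L$-Lipschitz in their parameters and $L'$-Lipschitz in their inputs. They also assume that the generators \emph{approximate point masses}: $\inf_u\E_h\|G_u(h)-x\|=0$ for every $x$. We require this only for $x$ in a data domain $\X$ with $\Dreal(\X)=1$, since a ReLU output cannot approach a negative number.

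\begin{corollary}[Theorems 4.3 and 4.2 of Arora et al.]\label{cor:original}
Make these assumptions in the bounded setting.
\begin{enumerate}
\item[(a)] Let the given generators and discriminators be networks with $k\ge2$ layers, $p$ parameters and a ReLU last layer. Then some networks $G,D$ with $k+1$ layers and
\[
O\!\left(\frac{\Delta^2p^2\log(LL'L_\phi p/\eps)}{\eps^2}\right)
\]
parameters form an $\eps$-approximate pure equilibrium with value $2\phi(1/2)$.
\item[(b)] A uniform mixture of $O(\Delta^2p\log(LL'L_\phi p/\eps)/\eps^2)$ of the generators $G_u$ forms an $\eps$-approximate equilibrium with the constant discriminator $1/2$.
\end{enumerate}
\end{corollary}

Part (a) is Theorem~\ref{thm:pure} with idle layers added, because $|s|\le\min\{4\Delta,L_\phi\}$ and $d\le p$. Part (b) uses the same sample and plays no role in the proof of (a). The details are in Appendix~\ref{app:eq}.

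\section{Conclusions}

An approximate pure equilibrium exists because a small sample fools every small discriminator and a shallow network can store that sample. The measuring function enters only through its slope at $1/2$. Thus the equilibrium theorem of \citet{arora} and their warning about diversity have the same cause. Like the original proof, ours does not show that training finds an equilibrium.

\appendix

\section{Omitted Proofs}

\subsection{Proofs for Section~\ref{sec:gen}}\label{app:gen}

We use the inequality $e^{t-t^2}\le1+t$ for $|t|\le1/2$. It holds because $\log(1+t)-t+t^2$ vanishes at $0$ and its derivative $t(1+2t)/(1+t)$ has the sign of $t$ for $t>-1/2$.

\begin{restatedlemma}[Lemma~\ref{lem:sample} restated]
Let $f_v:\R^d\to[0,1]$ be $K$-Lipschitz in $v\in\V$, with $K>0$. Let $0<\eta\le1/2$, $0<\delta<1$ and $N=(1+2K\sqrt p/\eta)^p$. For $m\ge\eta^{-2}\log(2N/\delta)$ independent points $x_i\sim\mu$, with probability at least $1-\delta$, every $f_v$ has sample mean within $4\eta$ of $\E_\mu f_v$.
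\end{restatedlemma}

\begin{proof}
Cut $[-1,1]^p$ into $\lceil2K\sqrt p/\eta\rceil^p\le N$ equal cubes, each of diameter at most $\eta/K$. Form $W$ by choosing one point of $\V$ from each cube that meets $\V$. Put $g_v=f_v-\E_\mu f_v$, so that $|g_v|\le1$, and let
\[
Z=\sum_{w\in W}\ \sum_{\sigma=\pm1}\ \prod_{i=1}^m\bigl(1+\sigma\eta\,g_w(x_i)\bigr).
\]
The factors in each product are positive and independent with mean $1$, so $\E Z\le2N$. By Markov's inequality, $Z\le2N/\delta\le e^{m\eta^2}$ with probability at least $1-\delta$. In that event, for all $w$ and $\sigma$,
\[
\exp\Bigl(\sigma\eta\sum_ig_w(x_i)-m\eta^2\Bigr)\le\prod_i\bigl(1+\sigma\eta\,g_w(x_i)\bigr)\le Z\le e^{m\eta^2}.
\]
Hence $|\frac1m\sum_ig_w(x_i)|\le2\eta$. Every $v\in\V$ shares a cube with some $w\in W$, and then $|g_v-g_w|\le2\eta$ everywhere. So $|\frac1m\sum_ig_v(x_i)|\le4\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
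Apply the lemma to $(\Delta+\phi(D_v))/(2\Delta)$ under $\mu$ and to $(\Delta+\phi(1-D_v))/(2\Delta)$ under $\nu$. Take $K=LL_\phi/(2\Delta)$, $\eta=\eps/(16\Delta)$ and $\delta=e^{-p}/2$. Then $N=(1+16LL_\phi\sqrt p/\eps)^p$, so the stated number of samples suffices. With probability at least $1-e^{-p}$, each of the two expectations in $d_\phi$ changes by at most $8\Delta\eta=\eps/2$ for every $v$. The supremum therefore changes by at most $\eps$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:eq}}\label{app:eq}

\begin{restatedtheorem}[Theorem~\ref{thm:pure} restated]
Let $s$ satisfy \eqref{eq:tangent} and let $0<\eps<|s|$. Some ReLU network $G$ with one hidden layer and $O(s^2dp\log(2+|s|Lp/\eps)/\eps^2)$ parameters makes $(G,1/2)$ an $\eps$-approximate pure equilibrium with value $2\phi(1/2)$.
\end{restatedtheorem}

\begin{proof}
Put $\eta=\eps/(5|s|)$. Lemma~\ref{lem:sample}, with $f_v=D_v$, $\mu=\Dreal$ and $\delta=1/2$, gives points $x_1,\dots,x_m$ on which every $D_v$ has average within $4\eta$ of $\E_{\Dreal}D_v$. Here $m=O(\eta^{-2}p\log(2+Lp/\eta))$.

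Let $-\infty=z_0<z_1<\dots<z_m=\infty$ cut the line into intervals of Gaussian measure $1/m$. With $\tau=\eta/m$, define
\[
G(h)=x_1+\sum_{i=1}^{m-1}(x_{i+1}-x_i)\,\frac{(h_1-z_i)_+-(h_1-z_i-\tau)_+}{\tau}.
\]
This network has one hidden layer of $2(m-1)$ units and $O(dm)$ parameters.

The Gaussian density is less than $1$, so with probability at least $1-\eta$ the coordinate $h_1$ avoids all the intervals $(z_i,z_i+\tau)$. In that case the $i$th fraction is the indicator of $h_1>z_i$, and the sum telescopes to $G(h)=x_J$, where $J$ is defined by $z_{J-1}<h_1\le z_J$. The index $J$ is uniform and $D_v$ takes values in $[0,1]$. Hence $\E_hD_v(G(h))$ is within $\eta$ of the sample average of $D_v$, and so within $5\eta$ of $\E_{\Dreal}D_v$. By \eqref{eq:linear},
\[
F(G,D_v)\le2\phi(1/2)+5|s|\eta=2\phi(1/2)+\eps\qquad\text{for all }v\in\V .
\]
Finally, $F(G',1/2)=2\phi(1/2)$ for every $G'$.
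\end{proof}

It remains to match the size and depth in the original statements.

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Taking $t=0$ and $t=1$ in \eqref{eq:tangent} gives
\[
|s|\le2\max_{t\in\{0,1\}}|\phi(1/2)-\phi(t)|\le\min\{4\Delta,L_\phi\}.
\]
If $\eps\ge|s|$, then by \eqref{eq:linear} a constant generator works in (a) and any mixture works in (b). Otherwise take $\eta$, the points $x_i$ and $G$ from the preceding proof. We may assume that all $x_i$ lie in $\X$, since this has probability $1$. The bound on $s$ gives $m=O(\Delta^2p\log(LL'L_\phi p/\eps)/\eps^2)$.

(a) Each output unit and each layer of a given generator has a parameter, so $d,k\le p$.\footnote{Sharing parameters between output units does not affect $d\le p$ if $\X$ has an interior point, as it does under the original hypothesis. Indeed, $\X$ lies in the closure of the image of the Lipschitz map $u\mapsto\E_hG_u(h)$. It is therefore covered by $O(r^{-p})$ balls of radius $r$ as $r\to0$, which forces $d\le p$.} Insert $k-1$ layers of one ReLU unit each before the hidden layer of $G$. The first computes $y=(h_1-z_1)_+$ and the others copy it. Using $y+z_1=\max\{h_1,z_1\}$ in place of $h_1$ leaves $G$ unchanged. The network now has $k+1$ layers and $O(dm+k)=O(pm)$ parameters. For $D$, take a chain of $k+1$ units with zero weights and output bias $1/2$.

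The output layer of $G$ may also be given a ReLU activation. The $x_i$ are limits of ReLU outputs, so they are nonnegative, and the activation preserves the equality $G(h)=x_J$ used in the proof.

(b) Choose $u_i$ with $\E_h\|G_{u_i}(h)-x_i\|\le\eta/L'$. Under the uniform mixture of the $G_{u_i}$, the mean of each $D_v$ is within $\eta$ of its sample average, and so within $5\eta$ of $\E_{\Dreal}D_v$. Averaging \eqref{eq:linear} over $i$ bounds the payoff by $2\phi(1/2)+\eps$, and the constant discriminator again earns $2\phi(1/2)$ against every generator.
\end{proof}

\end{document}
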